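# A CONVERSE TO MAZZOLA'S RANK THEOREM FOR PACKING PROGRAMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Each step of Mazzola's procedure replaces every implied inequality of a packing program by the facets of its knapsack polytope. Mazzola showed that $t$ steps are at least as strong as $t$ rounds of Chvátal rounding. We prove an approximate converse for all bounded packing integer programs in which every single item is feasible. For $0<\varepsilon\le1$, $O(t/\varepsilon^4)$ Chvátal rounds come within a factor $2+\varepsilon$ of $t$ steps, for all objective functions at once. If the upper bounds on the variables are left out of the knapsack polytopes, as in the aggregation closure, the factor is $1+\varepsilon$. These bounds do not depend on the dimension, the number of constraints or the coefficients. The constant 2 and the linear dependence on $t$ are best possible.

For 0-1 packing programs we deduce an exact converse: an inequality with nonnegative integer coefficients and right-hand side $p$ which is obtained in $t$ steps has Chvátal rank $O(t+p)$. We also show, for 0-1 packing programs in $n$ variables, that $O(kt\varepsilon^{-1}\log^2(2n/\varepsilon))$ rounds of split cuts come within a factor $1+\varepsilon$ of $t$ steps of the $k$-row version of the procedure.

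## 1. Introduction

A *packing program* is a problem of the form

$$\max\ cx$$
$$a^ix\le a^i_0,\qquad i=1,\dots,m,\tag{1}$$
$$0\le x_j\le u_j,\quad x_j\text{ integer},\qquad j\in N=\{1,\dots,n\},\tag{2}$$

where the data are nonnegative and rational, and each $u_j$ is a positive integer or $\infty$. When every $u_j=1$, this is the multidimensional 0-1 knapsack problem. Let $R$ be the feasible set of the linear programming relaxation, and let $P$ be its integer hull. Throughout, we assume that $R$ is bounded and contains the unit vectors. A variable which violates the second assumption is zero in every integer solution and can be deleted.

Call a closed convex set $K\subseteq\mathbb R^n_+$ *monotone* if it contains the unit vectors and if $0\le x'\le x\in K$ implies $x'\in K$. Such a set is described by $x\ge0$ and the inequalities $ax\le1$ with $a$ in

$$K^*=\{a\ge0\mid ax\le1\text{ for all }x\in K\}.$$

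To each such inequality we attach two knapsack hulls,

$$Q_F(a)=\operatorname{conv}\{x\in\mathbb Z^n_+\mid ax\le1,\ x\le u\},\qquad Q_A(a)=\operatorname{conv}\{x\in\mathbb Z^n_+\mid ax\le1\}.$$

For a monotone set $K\subseteq R$, define

$$F(K)=\bigcap_{a\in K^*}Q_F(a),\qquad A(K)=\bigcap_{a\in K^*}Q_A(a),$$

$$C(K)=\{x\mid \pi x\le\lfloor\max_{y\in K}\pi y\rfloor\text{ for all }\pi\in\mathbb Z^n\}.$$

Superscripts denote iteration. For 0-1 programs, $F^t(R)$ is the polytope produced by $t$ steps of the procedure of Mazzola [14], and $F(R)$ is the *knapsack closure* of Fischetti and Lodi [11]. The set $A(R)$ is the *aggregation closure* of Bodur, Del Pia, Dey, Molinaro and Pokutta [4]. The set $C(R)$ is the elementary closure of Chvátal [5].

Mazzola proved that his procedure is finite by comparing it with Chvátal's. In the present notation the comparison reads

$$P\subseteq F^t(R)\subseteq A^t(R)\subseteq C^t(R).\tag{3}$$

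He also gave an example of a facet which one step of his procedure finds and one Chvátal round does not. His motive for generating such inequalities was to close the gap between the integer and linear programming optima. This leaves the question of how much faster the gap closes if one computes entire knapsack hulls instead of only rounding right-hand sides.

Our main result, Theorem 1, is that for $0<\varepsilon\le1$ there is an integer $\kappa=O(\varepsilon^{-4})$ such that, for every packing program and every $t$,

$$C^{\kappa t}(R)\subseteq(1+\varepsilon)A^t(R),\qquad C^{\kappa t}(R)\subseteq(2+\varepsilon)F^t(R).\tag{4}$$

Thus the aggregation and Chvátal hierarchies give the same bounds, up to an arbitrarily small relative error and a constant factor in the number of rounds. Keeping the upper bounds in the knapsacks can gain a further factor of 2. This factor is gained only once, however many steps are performed.

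The closest earlier result is the inclusion $K\subseteq2A(K)$ of [4]. Iterating it gives $C^r(R)\subseteq R\subseteq2^tA^t(R)$, and we know of no better published comparison that is independent of the instance. Similar one-round estimates for split and lattice-free closures appear in [3]. If dependence on the dimension is allowed, then $O(n^2)$ Chvátal rounds reach $P$ in the 0-1 case. This is due to Del Pia [7], improving on [10], and the order is best possible [16].

Fixed-rank Chvátal closures have themselves been approximated by tractable relaxations [2], [9], [13]. Singh and Talwar [18] study the effect of Chvátal rounds on the gaps of particular problems. Our concern is the use of Chvátal rounds to imitate stronger closures. The operators of [8] and [15], which strengthen a Chvátal cut by using the 0-1 restriction, lie between $F$ and $C$, so (4) applies to them too.

Section 2 proves (4). Section 3 derives an exact bound on the Chvátal rank of the inequalities found by Mazzola's procedure, and gives examples showing that the bounds are sharp. Section 4 shows that, for 0-1 programs, split cuts remove the factor 2 at a polylogarithmic cost in rounds, even when the knapsacks have several rows.

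## 2. Imitating the Knapsack Procedure by Chvátal Rounding

We begin with notation and some standard facts. For $H\subseteq N$, write $x(H)=\sum_{j\in H}x_j$, and let $x_H$ be the vector obtained from $x$ by setting the coordinates outside $H$ to zero. Floors and ceilings of vectors are taken coordinatewise, and $\mathbf 1$ is the vector of ones.

Each of $F,A,C$ preserves inclusions, and maps a monotone set to a monotone subset with the same integer points. For $C$, note that replacing $\pi$ by its positive part does not change its maximum over a monotone set. Hence only $x\ge0$ and the cuts with $\pi\ge0$ are needed. This observation also gives (3).

We shall use the following result repeatedly (see [17, Section 23.1]). If $K$ is a rational polytope, then so is $C(K)$, and

$$C(G)=G\cap C(K)\quad\text{for every face }G\text{ of }K.\tag{5}$$

The first proposition records the usual rounding of a basic solution.

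**Proposition 1.** Let $v\in\mathbb R^n_+$, and let $J$ be the set of its fractional coordinates.

(a) Let $a\ge0$ and $\eta\ge0$, with $a_j\le\eta$ for $j\in J$. Then $v$ is a convex combination of integer points $x$ with $0\le x\le\lceil v\rceil$ and $ax\le av+\eta$.

(b) Let $a^1,\dots,a^k,c\ge0$ and $\theta\ge0$, with $c_j\le\theta$ for $j\in J$. Then some integer point $x$ satisfies $0\le x\le\lceil v\rceil$, $a^ix\le a^iv$ for all $i$, and $cx\ge cv-k\theta$.

*Proof.* The polytope $\{x\mid\lfloor v\rfloor\le x\le\lceil v\rceil,\ a^ix=a^iv,\ i=1,\dots,k\}$ contains $v$. Each of its vertices has at most $k$ fractional coordinates, all in $J$. For (a), take $k=1$ and write each vertex as a convex combination of its floor and its ceiling. For (b), round down a vertex which maximizes $cx$. ||

Let $K\subseteq R$ be monotone, let $a\in K^*$, and let $Q$ be $Q_F(a)$ or $Q_A(a)$. Every $c\in Q^*$ has entries at most 1, so part (b) gives $cv\le2$ for all $v\in K$. We recover the estimate of [4],

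$$K\subseteq2Q.\tag{6}$$

Next we show that Chvátal rounding works quickly on a set of variables whose sum is small, however many variables the set contains. Progress is measured by a maximum of affine functions with integer coefficients, built from the tangents to a parabola at the integers.

**Proposition 2.** Let $K$ be a monotone rational polytope, let $q,s$ be positive integers, and let $c\ge0$ be a real vector supported on $H\subseteq N$. Suppose that

$$x(H)\le s\ \text{ and }\ cx\le6\ \text{ on }K,\qquad cx\le1\ \text{ on }K\cap\mathbb Z^n.$$

Then $cx\le1+4/q$ on $C^{16q^2s}(K)$.

*Proof.* Put $d=\lfloor q^2s\,c\rfloor$. For $\pi\in\{0,1,\dots,q\}^H$ define

$$g_\pi(x)=dx+\sum_{j\in H}(2\pi_jx_j-\pi_j^2),\qquad g(x)=\max_\pi g_\pi(x).$$

Each $g_\pi$ has integer coefficients and an integer constant term. On $K$ we have

$$dx\le g(x)\le dx+2qs\le8q^2s.\tag{7}$$

Let $K'=C^i(K)$ for some $i\ge0$. Suppose that $g\le\zeta$ on $K'$, where $\zeta$ is an integer greater than $\zeta_0=q^2s+3qs$. We claim that $g\le\zeta-1$ on $C^2(K')$.

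Fix $\pi$. The set $G=\{x\in K'\mid g_\pi(x)=\zeta\}$ is a face of $K'$, possibly empty. At a point $x\in G$, the vector $\pi$ attains the maximum defining $g(x)$. Comparing $\pi_j$ with $\pi_j\pm1$, and using $x_j\ge0$ when $\pi_j=0$, we obtain for $j\in H$

$$x_j\ge\pi_j-\tfrac12,\qquad\text{and}\qquad x_j\le\pi_j+\tfrac12\ \text{ if }\pi_j<q.$$

Hence a point $x\in C(G)$ has $x_j=\pi_j$ when $\pi_j<q$, and $x_j\ge q$ when $\pi_j=q$. In both cases $x_j\le(1+1/q)\lfloor x_j\rfloor$. Since $\lfloor x\rfloor$ is an integer point of $K$, it follows that $cx\le1+1/q$. Now (7) gives $g(x)\le\zeta_0<\zeta$, contrary to $x\in G$.

Thus $C(G)$ is empty. By (5), $g_\pi<\zeta$ on the polytope $C(K')$, and one more round gives $g_\pi\le\zeta-1$. This holds for every $\pi$, which proves the claim.

By (7) and the claim, $g\le\zeta_0$ after at most $16q^2s$ rounds. Every remaining point satisfies

$$q^2s\,cx\le dx+x(H)\le\zeta_0+s\le q^2s(1+4/q).\qquad||$$

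We also need a test for membership in a knapsack hull. Dividing the items by size is a familiar device in approximate formulations of knapsack sets; see [1]. Here we need exact membership, since an error made at every step would accumulate.

For the rest of this section, put $\mu=1$ when treating $A$ and $Q_A$, and $\mu=2$ when treating $F$ and $Q_F$.

**Proposition 3.** Let $a\in[0,1]^n$, and let $Q$ be $Q_A(a)$ or $Q_F(a)$. Let $0\le\eta<\delta\le1/20$ and $\alpha=1/\mu-2\delta$. Suppose that $w\ge0$ and a partition $N=H\cup I\cup L$ satisfy

i) $w_H\in\alpha Q$, and also $w\le\alpha u$ if $\mu=2$;

ii) $aw_I\le\delta$, and $a_j\le\delta$ for $j\in I$;

iii) $aw\le1-\eta$, and $a_j\le\eta$ for $j\in L$.

Then $w\in Q$.

*Proof.* Since $1-\alpha\ge2\delta$, the vector $v=w_I/(1-\alpha)$ satisfies $av\le1/2$. If $\mu=2$, then $\alpha<1/2$, so $v\le u$. Proposition 1(a) shows that $v\in Q$. Consequently

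$$w_H+w_I\in\alpha Q+(1-\alpha)Q=Q.$$

Write $w_H+w_I=\mathbb EX$, where $X$ is a random integer point of $Q$ taking finitely many values. It is supported on $H\cup I$.

We distribute $w_L$ in proportion to the capacity left by $X$. Put $\rho=\max\{0,1-aX-\eta\}$. Then $\mathbb E\rho\ge1-aw_H-aw_I-\eta$, and the hypotheses give both

$$\mathbb E\rho\ge aw_L\qquad\text{and}\qquad\mathbb E\rho\ge1-\alpha-\delta-\eta>1-1/\mu\ge0.$$

Define $V=(\rho/\mathbb E\rho)\,w_L$. Then $\mathbb EV=w_L$ and $aV\le\rho$. If $\mu=2$, we also have $V\le2w_L\le u$.

If $\rho=0$, then $X+V=X\in Q$. If $\rho>0$, Proposition 1(a) expresses $V$ as a convex combination of integer points $x$ with $0\le x\le\lceil V\rceil$ and

$$ax\le\rho+\eta=1-aX.$$

These points are supported on $L$, so each $X+x$ lies in $Q$. Hence $X+V\in Q$ in either case, and $w=\mathbb E(X+V)\in Q$. ||

We now come to the main theorem.

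**Theorem 1.** For $0<\varepsilon\le1$, let $\kappa=1536\lceil20/\varepsilon\rceil^4$. For every packing program whose relaxation $R$ is bounded and contains the unit vectors, and every integer $t\ge0$,

$$C^{\kappa t}(R)\subseteq(1+\varepsilon)A^t(R)\qquad\text{and}\qquad C^{\kappa t}(R)\subseteq(2+\varepsilon)F^t(R).$$

One cannot simply prove the case $t=1$ and iterate, since dilating a set can add integer points, and the factors would in any case multiply. Instead we scale a point down once, and show that it survives every step together with a family of slightly larger points. The larger points supply the slack required in condition iii).

*Proof.* Let $E_\tau$ stand for $A^\tau(R)$ if $\mu=1$, and for $F^\tau(R)$ if $\mu=2$. Put

$$\delta=\frac1{\lceil20/\varepsilon\rceil},\qquad\alpha=\frac1\mu-2\delta,\qquad\gamma=\frac{(1+\delta)^2}{\alpha}.$$

Since $\delta\le1/20$, we have $1+\delta\le\gamma\le\mu+16\delta\le\mu+\varepsilon\le3$. We prove by strong induction on $t$ that

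$$C^{\kappa t}(R)\subseteq\gamma E_t.\tag{8}$$

The case $t=0$ is clear. Let $t\ge1$, take $y\in C^{\kappa t}(R)$, and put $z=y/\gamma$. For $\ell=0,1,\dots,t$ define

$$Z_\ell=\{z+v\mid0\le v\le\delta z,\ v(N)\le\ell\}.$$

We show by downward induction on $\ell$ that

$$Z_\ell\subseteq E_{t-\ell}.\tag{9}$$

As $Z_0=\{z\}$, this will prove (8). For $\ell=t$, (9) holds because $(1+\delta)z\le y\in R$.

Assume (9) for some $\ell\ge1$. Let $w=z+v\in Z_{\ell-1}$, let $a\in E_{t-\ell}^*$, and let $Q$ be the corresponding knapsack hull. We must show that $w\in Q$. Set

$$\theta=\frac{\delta^2}{2\ell},\qquad H=\{j\in N\mid a_j>\theta\}.$$

List the remaining indices in order of nonincreasing $a_j$. Let $I$ be the longest initial segment, possibly empty, with $\delta z(I)<\ell$, and let $L$ be the rest of the list. We check the three conditions of Proposition 3.

*Condition i).* Let $K=C^{\kappa(t-\ell)}(R)$. By (8) for $t-\ell$, we have $K\subseteq3E_{t-\ell}$. Hence $ax\le3$ on $K$, and therefore

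$$x(H)\le s:=3/\theta=6\ell/\delta^2\quad\text{on }K.$$

By (6), also $K\subseteq6Q$. The integer points of $K$ belong to $P\subseteq E_{t-\ell}$, and hence to $Q$.

For every $c\in Q^*$, Proposition 2 now applies to $c_H$ with $q=4/\delta$. Both $q$ and $s$ are integers, and

$$16q^2s=1536\,\ell/\delta^4=\kappa\ell.$$

Since $y\in C^{\kappa\ell}(K)$, we get $cy_H\le1+\delta$. Thus $y_H\in(1+\delta)Q$. Finally,

$$w\le(1+\delta)z=\frac{\alpha}{1+\delta}\,y,$$

so $w_H\in\alpha Q$ and $w\le\alpha u$.

*Condition ii).* For $j\in I$ we have $a_j\le\theta<\delta$. Moreover,

$$aw_I\le\theta(1+\delta)z(I)\le2\theta\ell/\delta=\delta.$$

*Condition iii).* If $L$ is empty, take $\eta=0$. Then $aw\le1$, because $w\in Z_\ell\subseteq E_{t-\ell}$.

Otherwise let $j^*$ be the first index of $L$, and take $\eta=a_{j^*}\le\theta<\delta$. Then $a_j\le\eta$ on $L$, while $a_j\ge\eta$ on $I'=I\cup\{j^*\}$. The choice of $I$ gives

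$$\delta z(I')-v(I')\ge\ell-(\ell-1)=1.$$

So there is a vector $v'$ supported on $I'$ with $0\le v'\le\delta z-v$ and $v'(N)=1$. The point $w+v'$ belongs to $Z_\ell\subseteq E_{t-\ell}$, whence

$$aw+\eta\le a(w+v')\le1.$$

Proposition 3 yields $w\in Q$. Since $a$ was arbitrary, $w\in E_{t-\ell+1}$. This completes both inductions. ||

It follows that every integrality gap for Chvátal rounds on a packing program carries over to the stronger closures.

**Corollary 1.1.** Suppose that the maximum of $cx$ over $C^r(R)$ is at least $\beta$ times the integer optimum. Then for every $t\le r/\kappa$, the corresponding ratio is at least $\beta/(1+\varepsilon)$ for $A^t(R)$, and at least $\beta/(2+\varepsilon)$ for $F^t(R)$.

## 3. Comparison of the Two Ranks

From now on all variables are 0-1. Following the terminology of [14], the *f-rank* of a valid inequality for $P$ is the least $t$ for which it holds on $F^t(R)$. Its *Chvátal rank* is defined in the same way with $C$. By (3), the f-rank is at most the Chvátal rank.

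To obtain a bound in the other direction, we must remove the constant factor left by Theorem 1. The next proposition does this by the induction on faces of [6] and [10], with the number of ones in a feasible point taking the place of the dimension.

**Proposition 4.** Let $K\subseteq[0,1]^n$ be a monotone rational polytope, let $c\in\mathbb Z^n_+$, and let $1\le p\le s$ be integers. If $cx\le s$ on $K$ and $cx\le p$ on $K\cap\mathbb Z^n$, then $cx\le p$ on $C^{2s-p+1}(K)$.

*Proof.* For $B\subseteq\operatorname{supp}(c)$ with $|B|\le p+1$, and an integer $\zeta$ with $p+1\le\zeta\le s+1$, let

$$G_r(B,\zeta)=\{x\in C^r(K)\mid x_j=1\text{ for }j\in B,\ cx\ge\zeta\}.$$

This set is empty for every $r$ if $\zeta=s+1$. The same holds if $|B|=p+1$, since by monotonicity a point of the set would put the incidence vector of $B$ in $K$. For all other pairs, we prove by induction on

$$r=2(s+1-\zeta)+p-|B|\ \ge2$$

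that $G_r(B,\zeta)$ is empty.

The set $G_{r-2}(B,\zeta+1)$ is empty. By (5), $cx\le\zeta$ therefore holds on the face of $C^{r-1}(K)$ where $x_j=1$ for $j\in B$. Thus $G=G_{r-1}(B,\zeta)$ is a face of $C^{r-1}(K)$.

For $j\in\operatorname{supp}(c)\setminus B$, the set $G_{r-1}(B\cup\{j\},\zeta)$ is empty. Hence $x_j<1$ on $G$, and $x_j=0$ on $C(G)=G_r(B,\zeta)$. A point $x$ of this last set would satisfy $\zeta\le cx=c\lfloor x\rfloor\le p$, which is impossible. This completes the induction.

Taking $B=\emptyset$ and $\zeta=p+1$ gives $cx<p+1$ after $2s-p$ rounds. One further round gives $cx\le p$. ||

**Theorem 2.** There is an absolute constant $\kappa_1$ with the following property. In a 0-1 packing program whose relaxation contains the unit vectors, let $cx\le p$ be a valid inequality for $P$, with $c\in\mathbb Z^n_+$ and $p$ a positive integer. If its f-rank is $t$, then its Chvátal rank lies between $t$ and

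$$\kappa_1t+5p+1.$$

*Proof.* Let $\kappa_1$ be the constant of Theorem 1 for $\varepsilon=1$. Then $cx\le3p$ on $C^{\kappa_1t}(R)$. Apply Proposition 4 to this polytope with $s=3p$. ||

To see that Theorems 1 and 2 are sharp, we use a classical shrinking argument; compare [5] and [6].

**Proposition 5.** Let $K\subseteq[0,1]^n$ be a monotone rational polytope containing every 0-1 vector with at most $q$ ones, where $q$ is a positive integer. Then $\frac q{q+1}K\subseteq C(K)$.

*Proof.* Let $\pi\in\mathbb Z^n_+$, and let $\beta$ be the maximum of $\pi x$ over $K$. If $\pi$ has at most $q$ positive entries, then $\beta=\pi(N)$ is an integer. Otherwise $\beta\ge q$. In both cases $\lfloor\beta\rfloor\ge q\beta/(q+1)$. ||

**Example 1.** Let $h\ge2$ and $q\ge1$ be integers, and put $p=hq$. Take 0-1 variables $x_0,x_1,\dots,x_p$ and the single constraint

$$hp\,x_0+\sum_{j=1}^px_j\le hp+q.$$

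Here $F^t(R)=P$ for every $t\ge1$. The inequality

$$(p-q)x_0+\sum_{j=1}^px_j\le p\tag{10}$$

is valid for $P$.

All 0-1 vectors with at most $q$ ones are feasible, and $(1-1/h)\mathbf 1\in R$. By Proposition 5, the point $(1-1/h)^2\mathbf 1$ lies in $C^r(R)$ for every $r\le q/h=p/h^2$. At this point the left side of (10) is at least $2(1-1/h)^3p$.

Choosing $h$ large shows that no fixed factor below 2 can be guaranteed for $F$ with $o(n)$ Chvátal rounds, even when $t=1$. For $h=5$ we have $2(1-1/h)^3>1$, so (10) has f-rank 1 and Chvátal rank greater than $p/25$. Thus the linear term in $p$ in Theorem 2 is necessary.

**Example 2.** Let $n=2^t+1$, and take the constraints $x_i+x_j\le1$ for all $i\ne j$. If $x(T)\le1$ holds for all sets $T$ of size $s$, then averaging and rounding gives the same inequality for all sets of size $2s-1$. Hence $x(N)\le1$ holds on $C^t(R)$, and therefore on $A^t(R)$ and $F^t(R)$.

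On the other hand, Proposition 5 with $q=1$ puts $2^{-r-1}\mathbf 1$ in $C^r(R)$. Its coordinates sum to more than 4 when $r\le t-3$. So the number of rounds in either part of Theorem 1 must grow linearly with $t$.

## 4. Knapsacks with Several Rows

Example 1 shows that a small number of Chvátal rounds cannot remove the factor 2. We conclude by showing that very simple split cuts can. The argument applies equally to the $k$-row procedure

$$F_k(K)=\bigcap_{a^1,\dots,a^k\in K^*}\operatorname{conv}\{x\in\{0,1\}^n\mid a^ix\le1,\ i=1,\dots,k\}.$$

This is the 0-1 version of the $k$-aggregation closure of [4], and $F_1=F$.

For a monotone polytope $K\subseteq[0,1]^n$, the set $F_k(K)$ satisfies every cut derived from a disjunction of $k$ polyhedra covering $\{0,1\}^n$. Indeed, by linear programming duality, the validity of the cut on each term follows from one valid inequality of $K$, which may be replaced by its positive part. In particular, $F_2(K)$ lies in the split closure of $K$.

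We shall use only the splits "$x(T)=0$ or $x(T)\ge1$". For a polytope $K\subseteq[0,1]^n$, put

$$D(K)=\bigcap_{T\subseteq N}\operatorname{conv}\{x\in K\mid x(T)=0\text{ or }x(T)\ge1\}.$$

Since $D$ preserves inclusions and $D(K)$ contains the split closure of $K$, the next theorem also holds with the split closure in place of $D$.

**Theorem 3.** Let $R$ be the relaxation of a 0-1 packing program, containing the unit vectors. Let $1\le k\le n$ and $0<\varepsilon\le1$. There is an integer $J=O(k\varepsilon^{-1}\log^2(2n/\varepsilon))$ such that, for all $t\ge0$,

$$D^{Jt}(R)\subseteq(1+\varepsilon)F_k^t(R).$$

The proof replaces uniform scaling by a convex change of each coordinate. Every split then produces a gain through Jensen's inequality, and these gains pay for the rounding loss of Proposition 1(b). Fleming et al. [12] use a related idea at half-integral points in their depth lower bounds for semantic cutting planes.

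*Proof.* Put

$$\delta=\frac\varepsilon{16},\qquad\sigma=\frac\delta n,\qquad\Lambda=\ln\frac1\sigma,\qquad\eta=\frac\delta\Lambda,\qquad J=1+\left\lceil\frac{30k\Lambda^2}\delta\right\rceil.$$

Define $\varphi(1)=1$ and

$$\varphi(\xi)=(1-\delta)\max\{0,\ \xi^{1+\eta}-\sigma\},\qquad0\le\xi<1.$$

This function is convex on $[0,1]$, and $\varphi(0)=0$. For $\xi\ge\sigma$ we have $\xi^\eta\ge e^{-\delta}\ge1-\delta$. Consequently

$$(1-2\delta)\xi-\sigma\le\varphi(\xi)\le\xi\qquad(0\le\xi\le1).\tag{11}$$

The definition also gives

$$\varphi(\lambda\xi)\ge\lambda^{1+\eta}\varphi(\xi)\qquad(\lambda\ge1,\ \lambda\xi\le1).\tag{12}$$

Apply $\varphi$ to vectors coordinatewise. We prove by induction on $t$ that

$$y\in D^{Jt}(R)\quad\text{implies}\quad\varphi(y)\in F_k^t(R).\tag{13}$$

This suffices. Indeed, $\mathbf 1/n\in P$, so (11) and (13) give

$$(1-2\delta)y\le\varphi(y)+\delta\,\mathbf 1/n\in(1+\delta)F_k^t(R),$$

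and $(1+\delta)/(1-2\delta)\le1+\varepsilon$.

For $t=0$, (13) follows from monotonicity. Let $t\ge1$, let $K=D^{J(t-1)}(R)$, and suppose that (13) fails for some $y\in D^J(K)$. Then there are $k$ nonnegative inequalities, valid for $F_k^{t-1}(R)$, whose 0-1 hull $Q$ does not contain $\varphi(y)$. Choose $c\in Q^*$ with $c\varphi(y)>1$. We may assume that $c_j=0$ whenever $\varphi(y_j)=0$. Define the *excess*

$$e(x)=c\varphi(x)-1.$$

Let $\Phi$ be the smallest face of the cube containing $y$. Let $c^*$ be the largest $c_j$ over the fractional coordinates of $y$, or 0 if there are none. For $x\in K\cap\Phi$, the induction hypothesis says that $\varphi(x)$ satisfies the $k$ inequalities. Proposition 1(b) therefore gives

$$e(x)\le kc^*\qquad(x\in K\cap\Phi).\tag{14}$$

Since $e(y)>0$, we have $c^*>0$. We shall construct a point which violates (14).

Let $K'=D^i(K)$ with $i\ge0$, and let $x\in D(K')\cap\Phi$. We describe two ways of passing from $x$ to a point $x'\in K'\cap\Phi$. In each, we write $x$ as a convex combination, with positive weights, of points of $K'$. These points lie in $\Phi$, and we select one of largest excess. By convexity, no coordinate of $\varphi$ decreases on average.

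*Move (a).* Let $x_j$ be fractional, and split on $\{j\}$. The average of $\varphi$ in coordinate $j$ becomes $x_j$, so

$$e(x')\ge e(x)+c_j\,(x_j-\varphi(x_j)).$$

*Move (b).* Let $x(T)\le1/2$, and put $W=\sum_{j\in T}c_j\varphi(x_j)$. If $x(T)=0$, take $x'=x$. Otherwise split on $T$ to write $x=\lambda x^1+(1-\lambda)x^0$, where $x^0(T)=0$ and $x^1(T)\ge1$. Then $0<\lambda\le1/2$, and $x^1_j=x_j/\lambda$ for $j\in T$. By (12), $\lambda\varphi(x_j^1)\ge2^\eta\varphi(x_j)$ for these $j$. In either case,

$$e(x')\ge e(x)+(2^\eta-1)W\ge e(x)+\tfrac23\eta W.$$

We claim that, if $e(x)>0$, one of these moves achieves

$$e(x')\ge\Big(1+\frac\eta{14k}\Big)e(x).\tag{15}$$

List the fractional coordinates of $x$ in order of nonincreasing $c_j$. Let $T$ be the longest initial segment with $x(T)\le1/2$. Let $j^*$ be the next index and put $\theta=c_{j^*}$; if there is no next index, put $\theta=0$. Apply Proposition 1(b) to $\varphi(x)$ with its coordinates in $T$ set to zero. This gives

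$$e(x)\le W+k\theta.$$

*Case 1.* If $\theta\le8W$, then $e(x)\le9kW$. Move (b) gains at least $2\eta\,e(x)/(27k)$, which gives (15).

*Case 2.* If $\theta>8W$, then $j^*$ exists. Moreover $x_{j^*}\ge1/4$. For otherwise $x(T)>1/4$, and (11) would give

$$W\ge\theta\Big(\frac{1-2\delta}4-\delta\Big)\ge\frac\theta8.$$

Move (a) on $j^*$ therefore gains at least $\delta\theta/4$. Since $e(x)\le9k\theta/8$ and $\eta\le\delta$, we again obtain (15).

Now start at $y\in D^J(K)$, and make move (a) on a fractional coordinate $j$ with $c_j=c^*$. As $c_j>0$, we have $\varphi(y_j)>0$, and hence $y_j-\varphi(y_j)\ge\sigma$. The new point lies in $D^{J-1}(K)\cap\Phi$ and has excess at least $\sigma c^*$.

Make $J-1$ further moves satisfying (15). Since $\ln(1+\eta/(14k))\ge\eta/(15k)$, the final point $x\in K\cap\Phi$ has

$$e(x)\ge\sigma c^*\exp\Big(\frac{(J-1)\eta}{15k}\Big)\ge\sigma c^*\exp(2\Lambda)=\frac n\delta\,c^*>kc^*.$$

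This contradicts (14), and (13) follows. ||

We have not tried to reduce the numerical constant in Theorem 1, and we do not know the best dependence of $\kappa$ on $\varepsilon$. It also remains open whether the factor $\log^2(2n/\varepsilon)$ in Theorem 3 can be made independent of $n$ when all split cuts are allowed.
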